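\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Weight-Independent Capture Time Bounds for Cooperative Target Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normalized consensus law of Maity and Pourghorban, which steers $N$ planar defenders, only some of which sense an intruder, to a simultaneous capture. On a fixed directed network, capture is guaranteed exactly when every defender is faster than the intruder and receives information from it, directly or through teammates. We prove that the capture time is then at most $4NR/\Delta$ for all communication weights. Here $R$ is the largest initial distance to the intruder and $\Delta$ is the speed advantage of the slowest defender. If the weights are symmetric and the defenders have a common speed, the bound improves to $C\sqrt N R/\Delta$ with an absolute constant $C$. Examples with suitably chosen weights show that both bounds are optimal up to absolute constant factors.
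\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{imultaneous} capture requires a whole team of defenders to reach an intruder at the same instant, even if most of the team cannot see it. Maity and Pourghorban \cite{MP} proposed a decentralized law for this task, in which each defender heads at full speed toward a weighted average of its neighbors. For a symmetric connected network with at least one sensing defender, their main theorem gives
\begin{equation}\label{eq:old}
t^*\le \frac{\sqrt{\xi(0)\T (W\otimes I_2)\xi(0)}}{v_{\min}\sqrt{\lambda_{\min}(W)}-v_0\sqrt{\sum_i b_i}}
\end{equation}
whenever the denominator is positive. Here $t^*$ is the capture time, $\xi$ collects the positions relative to the intruder, $W$ is the grounded Laplacian, and $b_i\in\{0,1\}$ indicates sensing. The speeds of the intruder and of the slowest defender are $v_0$ and $v_{\min}$. Since $\lambda_{\min}(W)\le\sum_i b_i/N$, the hypothesis forces $v_{\min}>\sqrt N v_0$. Moreover, the bound can be made arbitrarily large by changing only the weights.

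Related consensus laws are known to need less speed. Building signum terms into each coordinate, as in the finite-time flows of \cite{Cortes}, one can track a leader with any gain above its speed \cite{CaoRen,CRM}. The scalar estimator of \cite{CRM} works on directed graphs, and its largest error decreases at a rate that does not depend on the graph. That argument does not transfer to the law of \cite{MP}, under which the farthest defender may move almost tangentially. Unit-vector laws were analyzed in \cite{Wei} for undirected graphs without a moving leader, with a rate that depends on the Laplacian spectrum. In \cite{Lv} they are added to adaptive linear feedback on directed graphs. Cyclic and chain pursuit, where each agent follows a single other agent, have been studied through length and total curvature \cite{Bruckstein,Richardson,ABG,Gekhtman}.

In this letter, we keep the controller of \cite{MP} and ask how long capture can take over all choices of weights. Let $\Delta=v_{\min}-v_0$ and let $R$ be the largest initial distance to the intruder. We prove three results for fixed networks in the plane.
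\begin{enumerate}
\item Capture is guaranteed if and only if $\Delta>0$ and the network is rooted at the intruder. In that case $t^*\le 4NR/\Delta$, with directed links and unequal speeds allowed.
\item If, in addition, the weights are symmetric and the defender speeds are equal, then $t^*\le C\sqrt N R/\Delta$ for an absolute constant $C$.
\item The worst cases in these two classes are at least $NR/(\pi\Delta)$ and $\sqrt N R/(12\Delta)$, respectively.
\end{enumerate}
The threshold $\Delta>0$ is expected from the works above, and for symmetric weights it follows from the computation in \cite{CaoRen} (see Remark~\ref{rem:quad}). Our main contribution is the pair of weight-independent time bounds and their optimality. We know of no earlier weight-independent bound for this law on general graphs. For symmetric weights with unequal speeds, we do not close the gap between $\sqrt N$ and $N$.

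\section{Problem Formulation}

The defenders are labeled $1,\dots,N$, and the intruder is labeled $0$ (it is agent $N+1$ in \cite{MP}). Their positions $x_i(t)\in\mathbb R^2$ are Lipschitz in $t\ge0$ and satisfy
\begin{equation}\label{eq:dyn}
\dot x_i=u_i,\qquad |u_i|\le v_i,\qquad i=0,\dots,N,
\end{equation}
almost everywhere, where $|\cdot|$ is the Euclidean norm. The intruder's path is otherwise arbitrary, so it may result from any policy. For defenders we assume $v_i>0$ and write $\xi_i=x_i-x_0$. Define
\[
R=\max_{i\ge1}|\xi_i(0)|,\qquad v_{\min}=\min_{i\ge1}v_i,\qquad \Delta=v_{\min}-v_0 .
\]
The \emph{simultaneous capture time} is $t^*=\inf\{t:\xi_1(t)=\dots=\xi_N(t)=0\}$. We assume $R>0$, since otherwise $t^*=0$.

Defender $i$ gives a constant weight $w_{ij}\ge0$ to defender $j$, with $w_{ii}=0$. We put $w_{i0}=b_i$, where $b_i=1$ if defender $i$ senses the intruder and $b_i=0$ otherwise. Our objective is to bound $t^*$ in terms of $N$, $R$ and $\Delta$ alone.

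\section{Solution Approach: A Lag Norm}

\subsection{Consensus Protocol}

For a scalar or vector function $f$ on $\{0,\dots,N\}$ and a defender $i$, let
\[
(Lf)_i=\sum_{j=0}^N w_{ij}(f_i-f_j).
\]
The matrix $W\in\mathbb R^{N\times N}$ has off-diagonal entries $-w_{ij}$ and diagonal entries $\sum_{j=0}^Nw_{ij}$. Thus $W\one=b$. A function given only on the defenders is extended by $f_0=0$, so that $Lf=Wf$. Set
\[
z_i=(Lx)_i=(W\xi)_i,\qquad r_i=|z_i|,
\]
and call defender $i$ \emph{active} when $r_i>0$. The protocol of \cite{MP} is
\begin{equation}\label{eq:law}
u_i=-v_i\,z_i/r_i\qquad\text{for every active defender } i.
\end{equation}
A \emph{motion} is any trajectory satisfying \eqref{eq:dyn} and \eqref{eq:law} almost everywhere. This includes all Filippov solutions, with their sliding modes. Motions exist for every intruder path, by the existence theorem for bounded upper semicontinuous differential inclusions with compact convex values \cite{Filippov}.

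\begin{assm}\label{as:root}
The network is rooted at the intruder: for each defender $i$ there is a sequence $i=i_0,i_1,\dots,i_k=0$ with $w_{i_li_{l+1}}>0$ for all $l<k$.
\end{assm}

This is weaker than the graph assumptions in \cite{MP}. The next assumption is needed only for the $\sqrt N$ bound.

\begin{assm}\label{as:sym}
We have $w_{ij}=w_{ji}$ for all defenders $i,j$, and $v_1=\dots=v_N$.
\end{assm}

Assumption~\ref{as:root} gives the usual maximum principle for scalar $f$:
\begin{equation}\label{eq:mp}
\max f>f_0\quad\Longrightarrow\quad f_i=\max f\ \text{ and }\ (Lf)_i>0\ \text{ for some defender } i.
\end{equation}
To see this, take the last maximizer on a path from a maximizer to $0$. Let $W_S$ be the principal submatrix of $W$ on a set $S$ of defenders. Applying \eqref{eq:mp} to functions that vanish outside $S$ shows that $W_S+Q$ has a nonnegative inverse for every nonnegative diagonal $Q$. It also shows that
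\begin{equation}\label{eq:green}
0\le [W_S^{-1}]_{ij}\le [W_S^{-1}]_{jj}.
\end{equation}

All statements about time derivatives hold almost everywhere. We use two standard facts about Lipschitz functions. First, the derivative vanishes almost everywhere on the zero set, so $\dot z_i=0$ and $\dot r_i=0$ for inactive $i$. Second, if a maximum of functions and a function attaining it are both differentiable at some time, then their derivatives agree at that time.

\subsection{The Lag and Its Decomposition}

Under Assumption~\ref{as:root}, for scalar or planar $f=(f_1,\dots,f_N)$, define
\[
\rho(f)=W^{-1}\big[\,|(Wf)_1|,\dots,|(Wf)_N|\,\big]\T,\qquad \|f\|_W=\max_i\rho_i(f).
\]
Since $W^{-1}$ is nonnegative, $\|\cdot\|_W$ is a norm and dominates $\|f\|_\infty=\max_i|f_i|$. Also, $\|\one\|_W=1$. We call $\Lambda(t)=\|\xi(t)\|_W$ the \emph{lag}. When each defender $i$ follows only agent $i-1$, the lag is the length of the polygonal chain, the classical potential in chain pursuit.

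\begin{lemma}\label{lem:lag}
Let Assumption~\ref{as:root} hold and $\Delta>0$. Then $\dot\Lambda\le-\Delta$ while $\Lambda>0$. In particular, $\Lambda$ is nonincreasing and
\begin{equation}\label{eq:finish}
t^*\le t+\Lambda(t)/\Delta\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:lag}.
\end{proof}

Like the bound \eqref{eq:old}, the initial lag can be arbitrarily large for fixed $N$ and $R$. We therefore split $\xi$ into a bounded part and a part whose lag is at most proportional to the distance traveled by the intruder. This is in the spirit of the $K$-functional of interpolation theory \cite{BL}. For a unit vector $\omega$, let $\xi^\omega_i=\ip{\xi_i}{\omega}$ and
\[
\ell_\omega(t)=\int_0^t|\ip{u_0(s)}{\omega}|\,ds,\qquad
D_\omega(t)=\min\big\{\|\xi^\omega(t)-h\|_\infty:\ h\in\mathbb R^N,\ \|h\|_W\le\ell_\omega(t)\big\}.
\]

\begin{lemma}\label{lem:split}
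Under Assumption~\ref{as:root}, $D_\omega$ is Lipschitz and nonincreasing, and $D_\omega(0)\le R$. While $D_\omega>0$,
\[
\dot D_\omega\le-\min_{i\ \mathrm{active}}|\ip{u_i}{\omega}|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:split}.
\end{proof}

For orthogonal unit vectors $\omega,\omega'$ we have $\ell_\omega+\ell_{\omega'}\le\sqrt2v_0t$. Combining the two minimizers therefore gives
\begin{equation}\label{eq:split}
\xi(t)=a+h,\qquad \|a\|_\infty\le\sqrt{D_\omega(t)^2+D_{\omega'}(t)^2}\le\sqrt2R,\qquad \|h\|_W\le\sqrt2\,v_0t .
\end{equation}

\section{Consensus Analysis}

\subsection{Directed Networks}

\begin{theorem}\label{thm:dir}
Every motion from every initial configuration reaches simultaneous capture if and only if Assumption~\ref{as:root} holds and $\Delta>0$. In that case,
\[
t^*\le\frac{\min\{\Lambda(0),\,4NR\}}{\Delta}.
\]
\end{theorem}

\begin{proof}
If $v_i\le v_0$ for some defender $i$, the intruder escapes by running straight away from the initial position of $i$. If Assumption~\ref{as:root} fails, the defenders with no path to $0$ give weight only to one another. They can rest at a common point that the intruder never visits. Both conditions are therefore necessary.

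Now assume both. The bound $\Lambda(0)/\Delta$ is \eqref{eq:finish} at $t=0$. For the other bound, let $t_1=2\sqrt2NR/v_{\min}$ and $\omega(\theta)=[\cos\theta,\sin\theta]\T$. Define
\[
\Theta=\{\theta\in[0,\pi):D_{\omega(\theta)}(t_1)>0\},\qquad
\sigma(t,\theta)=\min_{i\ \mathrm{active}}|\ip{u_i(t)}{\omega(\theta)}|.
\]
The set $\Theta$ is measurable because $D_\omega$ is continuous in $\omega$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:budget}
\int_0^{t_1}\sigma(t,\theta)\,dt\le R\qquad\text{for all }\theta\in\Theta.
\end{equation}

Suppose that $\Theta$ has measure at least $\pi/2$. Each active defender has speed at least $v_{\min}$. Hence, at a fixed time and for $0\le\phi\le\pi/2$, the angles $\theta\in[0,\pi)$ with $\sigma(t,\theta)<v_{\min}\sin\phi$ have measure at most $2N\phi$. With $\phi_0=\pi/(4N)$, the mean of $\sigma(t,\cdot)$ over $\Theta$ is thus at least
\[
v_{\min}\int_0^{\phi_0}\Big(1-\frac{\phi}{\phi_0}\Big)\cos\phi\,d\phi
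\ \ge\ v_{\min}\frac{\phi_0}{2}\Big(1-\frac{\phi_0^2}{12}\Big)
\ \ge\ \frac{0.37\,v_{\min}}{N}.
\]
Averaging \eqref{eq:budget} over $\Theta$ gives $0.37\cdot2\sqrt2\,R\le R$, which is false.

So $\Theta$ has measure less than $\pi/2$, and for some $\theta\in[0,\pi/2)$ it contains neither $\theta$ nor $\theta+\pi/2$. For these two directions, \eqref{eq:split} holds with $a=0$. Hence $\Lambda(t_1)\le\sqrt2v_0t_1$, and \eqref{eq:finish} yields
\[
t^*\le\frac{(\Delta+\sqrt2v_0)\,t_1}{\Delta}\le\frac{\sqrt2\,v_{\min}t_1}{\Delta}=\frac{4NR}{\Delta}.\qedhere
\]
\end{proof}

\subsection{Symmetric Networks}

In the next two lemmas, Assumptions~\ref{as:root} and~\ref{as:sym} hold and $\Delta>0$. We choose the origin and the units of length and time so that
\begin{equation}\label{eq:units}
x_0(0)=0,\qquad R=1,\qquad v_1=\dots=v_N=1>v_0 .
\end{equation}
The first lemma says that a large lag decreases quickly. It is a network version of the fact that a long curve in a small disk has large total curvature \cite{Fary}. Such curvature estimates were applied to pursuit in \cite{ABG}.

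\begin{lemma}\label{lem:curv}
While $\Lambda>0$,
\[
\Lambda\le\sqrt2\,(t+1)+\Big(2\sqrt N+\sqrt{\sqrt2\,\Lambda+2t}\Big)\sqrt{-\dot\Lambda}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:curv}.
\end{proof}

For very large $\Lambda$ this gives only exponential decay, so the weights still matter through $\Lambda(0)$. The second lemma removes that dependence and is the main step.

\begin{lemma}\label{lem:forget}
There is an absolute constant $C_0\ge1$ such that $\Lambda(T)\le6T^2$ for $T=C_0\sqrt N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:forget}.
\end{proof}

\begin{theorem}\label{thm:sym}
There is an absolute constant $C$ such that, under Assumptions~\ref{as:root} and~\ref{as:sym} and with $\Delta>0$, every motion satisfies
\[
t^*\le\frac{C\sqrt N\,R}{\Delta}.
\]
\end{theorem}

\begin{proof}
Use the units \eqref{eq:units} and let $T=C_0\sqrt N$. Then $T\ge1$ and $N\le T^2$. On $[T,2T]$ we have $\Lambda\le6T^2$, so Lemma~\ref{lem:curv} gives
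\[
\Lambda\le5T+6T\sqrt{-\dot\Lambda}.
\]
If $\Lambda(2T)>10T$, then $\Lambda>10T$ throughout $[T,2T]$. In that case $\frac{d}{dt}\Lambda^{-1}\ge1/(144T^2)$ on this interval, and integration gives $\Lambda(2T)\le144T$. The last inequality therefore holds in every case. Since $\Delta\le1$, \eqref{eq:finish} gives $t^*\le146T/\Delta$. Restoring the units proves the theorem with $C=146C_0$.
\end{proof}

\begin{remark}\label{rem:quad}
Our constant $C$ is large, so Theorem~\ref{thm:sym} concerns the order of growth. For small symmetric networks, the following estimate, which is the computation of \cite{CaoRen}, may be better than either theorem. With $V=\xi\T(W\otimes I_2)\xi$ and any speeds such that $\Delta>0$,
\[
\dot V=2\sum_i\ip{z_i}{u_i-u_0}\le-2\Delta\sum_ir_i\le-2\Delta\sqrt{\lambda_{\min}(W)V}.
\]
Thus $t^*\le\sqrt{V(0)/\lambda_{\min}(W)}/\Delta$, which never exceeds \eqref{eq:old}. Even for unit weights, however, this estimate can scale poorly. On a path with one sensing end, $\lambda_{\min}(W)$ has order $N^{-2}$. If $\xi_i(0)=(-1)^iR\omega$ for a unit vector $\omega$, the estimate has order $N^{3/2}R/\Delta$.
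\end{remark}

\subsection{Sensing versus Communication}

By Theorem~\ref{thm:dir}, a single sensing defender suffices, provided that its information can reach the others. Extra sensors do not have to be offset by stronger communication, as the sufficient condition in \cite{MP} suggests.

Suppose that $v_0>0$ and that the intruder starts at distance $d>0$ from the target. It needs time at least $d/v_0$ to get there. Under Assumption~\ref{as:root}, it is captured first whenever
\begin{equation}\label{eq:target}
\frac{v_{\min}}{v_0}>1+\frac{4NR}{d}.
\end{equation}
If Assumption~\ref{as:sym} also holds, $4N$ may be replaced by $C\sqrt N$. A symmetric team with unequal top speeds obtains the latter guarantee by running every defender at speed $v_{\min}$.

\section{Worst-Case Examples}

\begin{theorem}\label{thm:low}
Fix $N\ge1$, $R>0$ and a common defender speed greater than $v_0$. Consider motions with initial radius $R$ in which the intruder runs straight at speed $v_0$. The supremum of $t^*$ over these motions and all networks satisfying Assumption~\ref{as:root} is at least $NR/(\pi\Delta)$. Over the symmetric networks among them, it is at least $\sqrt N R/(12\Delta)$.
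\end{theorem}

\begin{proof}
Use the units \eqref{eq:units}, identify the plane with $\mathbb C$, and let $x_0(t)=v_0t$. Starting all defenders at $-1$ gives $t^*\ge1/\Delta$. This proves the first claim for $N=1$ and the second for $N\le144$.

Suppose that capture has not occurred by time $t_1$. Each defender $j$ must still reach the point $v_0t^*$, so $v_0t^*\le|x_j(t_1)|+t^*-t_1$. Equivalently,
\begin{equation}\label{eq:delay}
t^*\ge\big(t_1-|x_j(t_1)|\big)/\Delta .
\end{equation}
We delay the defenders with the classical pursuit spirals. For $0<\theta\le\pi/2$, $s=\sin\theta$ and $0\le t<1/s$, put
\[
X_j(t)=(1-st)\exp\big(\mathrm i(\varphi(t)-2j\theta)\big),\qquad
\varphi(t)=\int_0^t\frac{\cos\theta}{1-s\tau}\,d\tau .
\]
Then $\dot X_j$ is the unit vector along $X_{j-1}-X_j$, and $|X_{j-1}-X_j|=2s(1-st)$. In both examples, $x_j(0)=X_j(0)$ for $j\ge1$, only defender~1 senses the intruder, and unspecified weights are zero.

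\emph{Directed cycle.} Let $N\ge2$ and $\theta=\pi/N$, so that $X_0=X_N$. Set $w_{1N}=\kappa$ and $w_{j,j-1}=\kappa$ for $j\ge2$. Fix $t_1<1/s$. Near the spirals on $[0,t_1]$, the closed-loop vector field is smooth in the positions and in $1/\kappa$. Hence $x_j\to X_j$ uniformly on $[0,t_1]$ as $\kappa\to\infty$, for each $j\ge1$. For large $\kappa$ the defenders therefore stay distinct, and \eqref{eq:delay} applies. Letting $\kappa\to\infty$ and then $t_1\to1/s$ bounds the supremum below by $1/(s\Delta)\ge N/(\pi\Delta)$.

\emph{Symmetric path.} Let $N>144$, $s=3/\sqrt N$ and $t_1=\sqrt N/6$. Set $w_{j,j+1}=w_{j+1,j}=2^{-Nj}$ for $1\le j<N$. On $[0,t_1]$, all agents lie within $1+t_1$ of the origin, and $|X_{j-1}-X_j|\ge s$. The vector $y_j=-z_j/w_{j,j-1}$ differs from $x_{j-1}-x_j$ by at most $2^{1-N}(1+t_1)$. Moreover,
\[
|u_j-\dot X_j|\le\frac{2\,|y_j-(X_{j-1}-X_j)|}{|X_{j-1}-X_j|}.
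\]
For $y_j\ne0$ this is the usual inequality for normalized vectors. For $y_j=0$ it holds because the right side equals $2$.

Let $\varepsilon_j=|x_j-X_j|$ and $E=\max_{1\le j\le N}2^j\varepsilon_j$. Since $\varepsilon_0\le1+t_1$, we obtain
\[
E(0)=0,\qquad \dot E\le\frac2s\big(3E+4(1+t_1)\big).
\]
Gronwall's inequality gives $E\le\frac43(1+t_1)e^{N/3}$ on $[0,t_1]$. Because $\ln2>2/3$ and $N>144$,
\[
\varepsilon_{N-1}+\varepsilon_N\le3\cdot2^{-N}E\le4(1+t_1)e^{-N/3}<s .
\]
Thus $x_{N-1}\ne x_N$ on $[0,t_1]$, and $|x_N(t_1)|\le\frac12+s\le1$. Now \eqref{eq:delay} gives $t^*\ge(\sqrt N/6-1)/\Delta\ge\sqrt N/(12\Delta)$.
\end{proof}

Placing the target on the intruder's ray shows that the factor $N$ in \eqref{eq:target}, and the factor $\sqrt N$ in its symmetric version, have the best possible order. Both examples use widely separated weights, and we claim no optimality for a particular graph or for unit weights.

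\section{Conclusion}

For the planar protocol of \cite{MP} on a fixed rooted network, any positive speed advantage guarantees simultaneous capture within a time that does not depend on the weights. The worst case has order $NR/\Delta$ for directed networks, and order $\sqrt N R/\Delta$ for symmetric networks with equal defender speeds. Whether the second bound survives unequal speeds is left open. Our proof uses the monotonicity of each $r_i$, which can fail in that case.

\appendices

\section{Proof of Lemma~\ref{lem:lag}}\label{ap:lag}

Let $s_j=|u_j|$. If $i$ is active, then
\[
\dot r_i=-\ip{u_i/s_i}{(Lu)_i}\le\sum_jw_{ij}(s_j-s_i)=-(Ls)_i .
\]
If $i$ is inactive, then $\dot r_i=0$ and $(Lu)_i=0$. The triangle inequality gives $(Ls)_i\le0$, so again $\dot r_i\le-(Ls)_i$.

On the defenders, $Ls=W(s-s_0\one)$. Multiplying by the nonnegative matrix $W^{-1}$ shows that $\rho=W^{-1}r$ satisfies $\dot\rho_i\le s_0-s_i$. If $\Lambda>0$, then \eqref{eq:mp} gives a maximizer $k$ of $\rho$ with $r_k=(L\rho)_k>0$. This defender is active, so $\dot\Lambda=\dot\rho_k\le v_0-v_k\le-\Delta$. \qed

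\section{Proof of Lemma~\ref{lem:split}}\label{ap:split}

For a set $I$ of defenders and $f\in\mathbb R^N$, let $P_If$ be the vector that agrees with $f$ outside $I$ and satisfies $(WP_If)_i=0$ for $i\in I$. It does not depend on the entries of $f$ in $I$. With $y=Wf$, it is obtained by subtracting $W_I^{-1}y_I$ from those entries.

By \eqref{eq:mp}, $\|P_If\|_\infty\le\|f\|_\infty$. Next, let $c\ge0$ equal $W_I^{-1}|y_I|$ on $I$ and zero elsewhere, with absolute values taken entrywise. Then
\[
|WP_If|\le|y|-Wc .
\]
Indeed, both sides vanish on $I$, and outside $I$ this is the triangle inequality. Thus $\rho(P_If)\le\rho(f)-c$, and so $\|P_If\|_W\le\|f\|_W$. It follows that $P_I\T$ increases neither $\|\cdot\|_1$ nor the norm $\|\cdot\|_*$ dual to $\|\cdot\|_W$.

Now let $f=\xi^\omega(t)$. The minimax theorem gives
\begin{equation}\label{eq:dual}
D_\omega(t)=\max_{\|\mu\|_1\le1}\big(\mu\T f-\ell_\omega(t)\|\mu\|_*\big),
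\end{equation}
so $D_\omega$ is Lipschitz. Clearly $D_\omega(0)\le R$.

Suppose that $D_\omega(t)>0$, and let $I$ be the set of inactive defenders. Then $P_If=f$, so $P_I\T$ maps maximizers of \eqref{eq:dual} to maximizers. Its range consists of vectors that vanish on $I$. We may therefore choose a maximizer $\mu$ supported on the active defenders. By homogeneity, $\|\mu\|_1=1$.

Comparing $\mu$ with $P_{\{i\}}\T\mu$ in \eqref{eq:dual} gives $\mu\T P_{\{i\}}f\le\mu\T f$. This means $\mu_i\ip{z_i}{\omega}\ge0$, and hence $\mu_i\ip{u_i}{\omega}\le0$ by \eqref{eq:law}. Also, $|\mu\T\one|\le\|\mu\|_*$ because $\|\one\|_W=1$. Differentiating \eqref{eq:dual} now gives
\[
\dot D_\omega=\sum_i\mu_i\ip{u_i}{\omega}-\ip{u_0}{\omega}\,\mu\T\one-|\ip{u_0}{\omega}|\,\|\mu\|_*
\le-\sum_i|\mu_i|\,|\ip{u_i}{\omega}| .
\]
This proves the differential inequality, and monotonicity follows. \qed

\section{Identities for Symmetric Networks}

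From here on, Assumptions~\ref{as:root} and~\ref{as:sym} hold and we use the units \eqref{eq:units}. For the analysis only, put $w_{0i}=b_i$, so that $(Lf)_0$ is defined as well. For an edge $\{i,j\}$ with $0\le i<j\le N$, write $\nabla f=f_i-f_j$ and $\bar f=(f_i+f_j)/2$. The symbol $\sum w$ denotes the weighted sum over edges. Define
\[
\E(f,f')=\sum w\ip{\nabla f}{\nabla f'}=\sum_{i=0}^N\ip{f_i}{(Lf')_i},\qquad
\E(f)=\E(f,f),\qquad \Gamma_g(y)=\sum w\,\bar g\,|\nabla y|^2 .
\]
For scalar $f,g$ and planar $y,y'$, the product rule $\nabla(gy)=\bar g\nabla y+\bar y\nabla g$ gives
\begin{gather}
\E(gy,y)=\Gamma_g(y)+\tfrac12\E(g,|y|^2),\label{eq:id}\\
\Big|\E(f^2y,y')-\sum w\,\overline{f^2}\ip{\nabla y}{\nabla y'}\Big|
\le2\|y\|_\infty\sqrt{\E(f)\,\Gamma_{f^2}(y')}.\label{eq:prod}
\end{gather}
For \eqref{eq:prod} we also used $\nabla(f^2)=2\bar f\nabla f$, $(\bar f)^2\le\overline{f^2}$ and the Cauchy--Schwarz inequality.

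Every defender satisfies $z_i=-r_iu_i$ and
\[
\gamma_i:=-\dot r_i=\ip{u_i}{(Lu)_i}\ge0 .
\]
Indeed, $\gamma_i=\sum_jw_{ij}(1-\ip{u_i}{u_j})$ for active $i$, and both expressions vanish for inactive $i$. In particular, each $r_i$ is nonincreasing.

Suppose that $g\ge0$, $g_0=0$, and $(Lg)_i\le0$ at every inactive defender. Then $(Lg)_0\le0$ too. Since $|u_i|\le1$, with equality at active defenders, \eqref{eq:id} gives
\begin{equation}\label{eq:diss}
\sum_{i\ge1}g_i\gamma_i=\Gamma_g(u)+\frac12\sum_{i=0}^N(Lg)_i\big(|u_i|^2-1\big)\ge\Gamma_g(u).
\end{equation}

\section{Proof of Lemma~\ref{lem:curv}}\label{ap:curv}

Let $k$ be an active maximizer of $\rho=W^{-1}r$, and let $g$ be the $k$-th column of $W^{-1}$. By symmetry and \eqref{eq:diss},
\[
\Lambda=\sum_ig_ir_i,\qquad -\dot\Lambda=\sum_ig_i\gamma_i\ge\Gamma_g(u).
\]
Also, $\E(g,\phi)=\phi_k$ for every scalar $\phi$ with $\phi_0=0$.

For $0<c<\max g$, the set $\{g>c\}$ contains $k$, by \eqref{eq:green}, and does not contain $0$. Summing $Lg$ over it shows that $w|\nabla g|$ sums to $1$ over the edges leaving it. There are at most $N$ such sets, and each edge with $\nabla g\ne0$ leaves one of them. Hence $\sum w|\nabla g|\le N$. Since $|\nabla g|\le2\bar g$, it follows that
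\begin{equation}\label{eq:flow}
\sum w|\nabla g||\nabla u|\le\sqrt{2N\,\Gamma_g(u)}.
\end{equation}

Write $\xi=a+h$ as in \eqref{eq:split}. Then $\Lambda=-\E(gu,\xi)\le\sqrt2\,t-\E(gu,a)$. Two applications of the product rule give
\[
\E(gu,a)=\ip{u_k}{a_k}-\sum w\,\nabla g\,\ip{\bar a}{\nabla u}+\sum w\,\bar g\,\ip{\nabla u}{\nabla a}.
\]
In absolute value, the first term is at most $\sqrt2$. The second is at most $2\sqrt{N\Gamma_g(u)}$ by \eqref{eq:flow}, and the third is at most $\sqrt{\Gamma_g(u)\Gamma_g(a)}$. Finally, \eqref{eq:id} gives
\[
\Gamma_g(a)=\sum_ig_i\ip{a_i}{(Wa)_i}-\tfrac12|a_k|^2\le\sqrt2\,\|a\|_W\le\sqrt2\,\Lambda+2t .
\]
Combining these estimates proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:forget}}\label{ap:forget}

We first isolate a set $S$ of defenders that the intruder cannot pull far from the origin. On $S$ we then use a spectral potential that lies in $[0,N]$ for all weights. Fix $\delta=10^{-5}$, and let $T=C_0\sqrt N$ with $C_0\ge1/\delta$ to be chosen.

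\subsection*{Step 1: Confinement}

Let $H=W+\diag(r(T))/T$. Define $\psi=H^{-1}b\ge0$ on the defenders and $\psi_0=1$. Then $(L\psi)_i=-r_i(T)\psi_i/T$ for $i\ge1$. We claim that
\begin{equation}\label{eq:conf}
|x_i(t)|\le Y_i:=1+3T\psi_i\qquad(0\le i\le N,\ 0\le t\le T).
\end{equation}
For a unit vector $\omega$, put $y_i=\ip{x_i}{\omega}-Te^{t/T}\psi_i$. Then $\max y(0)\le1$, and $y_0\le0$ on $[0,T]$. If $\max y>1$, then \eqref{eq:mp} gives a maximizer $i$ with
\[
0<(Ly)_i=-r_i(t)\ip{u_i}{\omega}+e^{t/T}r_i(T)\psi_i\le-r_i(t)\,\dot y_i ,
\]
where we used $r_i(T)\le r_i(t)$. Thus $\dot y_i<0$, so $\max y$ can never exceed $1$. This proves \eqref{eq:conf}.

Let $S=\{i:\psi_i\le1/(3T)\}$, which does not contain $0$. For $i\in S$ and $t\le T$,
\begin{equation}\label{eq:S}
|x_i(t)|\le Y_i\le2,\qquad (LY)_i\ge-r_i(t)/T .
\end{equation}
Steps 2--4 prove that, for a suitable absolute constant $C_0$,
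\begin{equation}\label{eq:goal}
\sum_{j\in S}[W_S^{-1}]_{jj}\,r_j(T)\le T .
\end{equation}
This is trivial if $S$ is empty, so assume it is not.

\subsection*{Step 2: Estimates for test functions}

Let $\hat x$ equal $x$ on $S$ and zero elsewhere. For $i\in S$ we have $(L\hat x)_i=z_i+\beta_i$, where $\beta_i=\sum_{j\notin S}w_{ij}x_j$. For a scalar function $f$ vanishing outside $S$, define
\[
M(f)=\sum_{i\in S}r_if_i^2,\qquad K(f)=\sum_{i\in S}\gamma_if_i^2,\qquad
B(f)=\sum_{i\in S}|\beta_i|f_i^2,\qquad \Gamma(f)=\Gamma_{f^2}(\hat x).
\]
We omit the argument $f$ from these forms and from $\E(f)$ when it is clear. The next two bounds are of Picone and Caccioppoli type.

Let $\hat Y$ equal $Y$ on $S$ and zero elsewhere. The difference $(\nabla f)^2-\nabla(f^2/Y)\nabla\hat Y$ equals $Y_iY_j(f_i/Y_i-f_j/Y_j)^2$ on edges inside $S$, and it vanishes on all other edges. Hence, by \eqref{eq:conf} and \eqref{eq:S},
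\[
\E\ge\sum_{i\in S}\frac{f_i^2}{Y_i}\Big((LY)_i+\sum_{j\notin S}w_{ij}Y_j\Big)\ge-\frac MT+\frac B2 .
\]
Next, \eqref{eq:prod} with $y=y'=\hat x$ gives $\Gamma\le2(M+B)+4\sqrt{\E\Gamma}$, and so $\Gamma\le4(M+B)+16\E$. Therefore
\begin{equation}\label{eq:BG}
B\le2\E+2\delta M,\qquad \Gamma\le24(M+\E).
\end{equation}

Call $f$ \emph{admissible} if it vanishes outside $S$ and $(Lf)_i=0$ at every inactive $i\in S$. Since $(Lf^2)_i\le2f_i(Lf)_i$, inequality \eqref{eq:diss} then applies to $g=f^2$ and gives $\Gamma_{f^2}(u)\le K$. For admissible $f$ we obtain
\begin{align}
\Big|\sum_{i\in S}r_if_i^2u_i\Big|&\le2\sqrt{\E\Gamma}+B,\label{eq:e1}\\
M&\le\sqrt{K\Gamma}+2\sqrt{\E\Gamma}+B,\label{eq:e2}\\
|\E(f^2\hat x,u)|&\le\sqrt{K\Gamma}+4\sqrt{K\E}\le9\sqrt{K(M+\E)}.\label{eq:e3}
\end{align}
For the first two, pair the identity $r_iu_i=\beta_i-(L\hat x)_i$ with $f_i^2y_i$, sum over $S$, and apply \eqref{eq:prod} with $y'=\hat x$. Take $y$ to be a constant unit vector for \eqref{eq:e1}, and $y=u$ for \eqref{eq:e2}. Estimate \eqref{eq:e3} follows from \eqref{eq:prod} with $y=\hat x$ and $y'=u$, together with \eqref{eq:BG}.

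\subsection*{Step 3: Every slow mode forces dissipation}

We perturb $r_i$ by a small cross term, a device familiar from hypocoercivity \cite{Villani}. Let
\[
t_0=\frac{256}{\delta},\qquad \eta(t)=\frac{16}{t+t_0}\le\frac{\delta}{16},\qquad
q_i=\delta\big(r_i+\eta\ip{x_i}{z_i}\big)\quad(i\in S).
\]
Then $|q_i-\delta r_i|\le2\eta\delta r_i$, so $\delta r_i/2\le q_i\le2\delta r_i$. We write $Q$ both for $\diag(q)$ and for its quadratic form.

Choose a basis $(f_k)$ of $\mathbb R^S$ that is orthonormal for $\E+Q$ and orthogonal for $Q$. Put $\alpha_k=Q(f_k)\in[0,1)$. Then
\[
\alpha_kW_Sf_k=(1-\alpha_k)Qf_k .
\]
Thus $f_k$ is admissible if $\alpha_k>0$, and it is supported on inactive defenders if $\alpha_k=0$. Call $f_k$ \emph{slow} if $\alpha_k\ge1/2$ and \emph{fast} otherwise. Let $\V$ and $\V'$ be the spans of the slow and fast vectors, and let $n=n(t)=\dim\V$. We claim that
\begin{equation}\label{eq:index}
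J:=\sum_{k\ \mathrm{fast}}K(f_k)\ge\frac n{16}.
\end{equation}

Every $f\in\V$ is admissible and satisfies $\E\le Q\le2\delta M$. By \eqref{eq:BG},
\[
\Gamma\le72M,\qquad 2\sqrt{\E\Gamma}+B\le30\sqrt\delta\,M\le M/10 .
\]
Now \eqref{eq:e2} gives $K\ge M/100$. Together with \eqref{eq:e1}, this shows that on $\V$,
\begin{equation}\label{eq:slow}
\E\le Q\le K,\qquad \Big|\sum_{i\in S}q_if_i^2u_i\Big|\le\delta\Big(\frac1{10}+2\eta\Big)M\le\frac Q4 .
\end{equation}
In particular, $Q$ and $K$ define inner products on $\V$.

Let $u^1,u^2$ be the two coordinates of $u$. For $f\in\V$ and $p=1,2$, decompose the entrywise product as
\[
u^pf=Z_pf+F_pf,\qquad Z_pf\in\V,\quad F_pf\in\V'.
\]
The spaces $\V$ and $\V'$ are $Q$-orthogonal, so $Z_p$ is self-adjoint for $Q$. By \eqref{eq:slow}, its eigenvalues lie in $[-\frac14,\frac14]$. Hence $\tr Z_p^2\le n/16$. Let $h_1,\dots,h_n$ be a $K$-orthonormal basis of $\V$. We estimate
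\[
\Sigma=\sum_{p=1}^2\sum_{l=1}^nK(F_ph_l)
\]
from both sides.

For the upper bound, expanding on each edge gives
\[
\E(fu)=\E(f^2u,u)+\sum w\,(\nabla f)^2\ip{u_i}{u_j}\le K(f)+\E(f).
\]
Therefore, for $f\in\V$,
\[
(\E+Q)(F_pf)\le(\E+Q)(u^pf)\le K(f)+\E(f)+Q(f)\le3K(f).
\]
So $F_p$ has operator norm at most $\sqrt3$ from $(\V,K)$ to $(\V',\E+Q)$. The map $f\mapsto(\sqrt{\gamma_i}f_i)_{i\in S}$ from $(\V',\E+Q)$ to Euclidean space has squared Hilbert--Schmidt norm $J$. Composing the two maps and summing over $p$ gives $\Sigma\le6J$.

For the lower bound, view $Z_p$ as a matrix in the basis $(h_l)$, and let $A_p$ be its symmetric part. In the Frobenius norm, $\|Z_p\|^2=2\|A_p\|^2-\tr Z_p^2$. Let $U_p$ be the symmetric matrix with entries $\sum_i\gamma_iu_i^p(h_l)_i(h_{l'})_i$. Since $|u_i|=1$ wherever $\gamma_i\ne0$, we have $\sum_{p,l}K(u^ph_l)=n$. Bessel's inequality then gives $\sum_p\|U_p\|^2\le n$. Expanding $K(u^ph_l-Z_ph_l)$, we find
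\begin{align*}
\Sigma&=n+\sum_p\big(\|Z_p\|^2-2\tr(U_pA_p)\big)\\
&=n+\sum_p\Big(2\|A_p-\tfrac12U_p\|^2-\tfrac12\|U_p\|^2-\tr Z_p^2\Big)
\ge n-\frac n2-\frac n8=\frac{3n}8 .
\end{align*}
The two bounds on $\Sigma$ prove \eqref{eq:index}.

\subsection*{Step 4: A bounded potential}

Define the Lipschitz function
\[
\Phi(t)=\tr\big(Q(W_S+Q)^{-1}\big)=\sum_k\alpha_k\in[0,N].
\]
With $G=(W_S+Q)^{-1}=\sum_kf_kf_k\T$, differentiation of the matrix inverse gives
\[
\dot\Phi=\tr(\dot Q\,GW_SG)=\sum_k(1-\alpha_k)\,f_k\T\dot Qf_k .
\]
No derivative of an eigenvector is involved. We have
\[
\dot q_i=\delta\big(-\gamma_i-\eta r_i+\eta\ip{x_i}{(Lu)_i}+\dot\eta\ip{x_i}{z_i}\big),\qquad
|\dot\eta\ip{x_i}{z_i}|\le\eta r_i/2 .
\]
Let $f=f_k$ with $\alpha_k>0$. Then $\delta(M+\E)\le2(Q+\E)=2$, and \eqref{eq:e3} and Young's inequality give
\[
f_k\T\dot Qf_k\le\delta\Big(-K-\frac\eta2M+9\eta\sqrt{K(M+\E)}\Big)
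\le-\frac\delta2K(f_k)-\frac\eta4\alpha_k+81\eta^2 .
\]
The final bound also holds when $\alpha_k=0$, because then $f_k\T\dot Qf_k=K(f_k)=0$.

Multiply by $1-\alpha_k$, sum over $k$, and keep the negative terms only for fast $k$. Using \eqref{eq:index} and $\eta\le\delta/16$, we get
\[
\dot\Phi\le-\frac\delta4J-\frac\eta8(\Phi-n)+81\eta^2N
\le-\frac{\delta}{128}\,n-\frac{2\Phi}{t+t_0}+\frac{144^2N}{(t+t_0)^2}.
\]
Now multiply by $(t+t_0)^2$ and integrate. With the absolute constant $C_1=t_0^2+144^2$, this gives
\begin{equation}\label{eq:int}
t^2\Phi(t)+\frac{\delta}{128}\int_0^t\tau^2n(\tau)\,d\tau\le C_1NT=\frac{C_1T^3}{C_0^2}\qquad(0\le t\le T).
\end{equation}

Fix $C_0\ge1/\delta$ with $C_1/C_0^2<\delta/1024$. If $n\ge1$ throughout $[T/2,T]$, then the left side of \eqref{eq:int} at $t=T$ is at least $\delta T^3/1024$, which is impossible. Hence $n(t)=0$ for some $t\in[T/2,T]$. At that time every $\alpha_k$ is below $1/2$, and \eqref{eq:int} gives $\Phi(t)\le\delta T/256$. Since $r_j(T)\le r_j(t)\le2q_j(t)/\delta$,
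\[
\sum_{j\in S}[W_S^{-1}]_{jj}\,r_j(T)\le\frac2\delta\tr(QW_S^{-1})
=\frac2\delta\sum_k\frac{\alpha_k}{1-\alpha_k}\le\frac{4\Phi(t)}{\delta}\le T .
\]
This proves \eqref{eq:goal}.

\subsection*{Step 5: Return to the lag}

Evaluate $r$, $\rho=W^{-1}r$ and $\Lambda$ at time $T$. On the defenders,
\[
H(\one-\psi)=r/T,\qquad H\rho\le(T+\Lambda)\,r/T .
\]
Since $H^{-1}$ is nonnegative, $\rho\le(T+\Lambda)(\one-\psi)$. Outside $S$ this gives
\[
\rho_j\le\rho_{\rm out}:=(T+\Lambda)\Big(1-\frac1{3T}\Big).
\]
Let $c$ equal $W_S^{-1}r_S$ on $S$ and zero elsewhere. By \eqref{eq:green} and \eqref{eq:goal}, $c_i\le T$ for all $i$. Since $L(\rho-c)=0$ on $S$, \eqref{eq:mp} gives $\rho_i-c_i\le\rho_{\rm out}$ for all $i$. Therefore
\[
\Lambda\le T+(T+\Lambda)\Big(1-\frac1{3T}\Big),
\]
which rearranges to $T+\Lambda\le6T^2$. \qed

\end{document}
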